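# How many counterfactual hypotheses must be paid for when test data are reused?

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who is told whether each of $T$ algorithmic modifications passed on a reused test set can generate a tree of $2^T-1$ hypotheses. Current approval procedures divide the significance level across this tree, and recover power when modifications happen to be beneficial or correlated. We ask whether the whole tree must be paid for even in the worst case. For arbitrary p-values it must. For jointly normal test statistics with any correlation, it need not: the effective number of hypotheses is $e^{T/\pi+O(\sqrt T)}$, so the tree branches at rate $1.37$ instead of $2$. The optimal critical value is $\sqrt{2T/\pi}+O(1)$, which for large $T$ cuts the required test set by 54%. The proof shows that no developer beats the classical boosting attack in any positive exponential moment. It also yields a recycling procedure whose outgoing weights may sum to more than one. Up to lower-order terms, these procedures dominate every valid rule whose thresholds are determined by the approval history.

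## 1 Introduction

Every update to a deployed prediction model should be validated, but fresh test data are often too costly to collect each time. If one test set is reused, earlier results can steer later updates towards its noise. Feng et al. (2022) address this by reporting only whether each modification is approved. The developer's strategy is then a binary tree of fixed hypotheses. One path is tested, and the other nodes are counterfactual. Feng et al. control the family-wise error rate (FWER) over the tree with sequentially rejective graphical procedures (SRGPs), and implement these with asymptotically normal statistics.

SRGPs gain power when most modifications are approved or when the statistics are strongly correlated. Otherwise the critical value grows like $\sqrt{2T\log 2}$. This looks unavoidable, since it is the size of the largest of $2^T$ independent normal statistics. However, a large statistic causes an error only if the developer can reach its node, and the developer navigates using only threshold comparisons of other normal statistics.

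We determine how much of the tree this leaves to be paid for. Our contributions are as follows.

1. We identify the worst-case developer exactly, for every number of tests and every positive exponential moment, with or without noise in the comparisons (Theorem 1).
2. We give a recycling procedure that controls the FWER under every correlation structure, without estimating it (Theorem 2). With equal weights, its critical value is optimal up to an additive constant (Corollary 1).
3. We characterize the valid history-dependent thresholds to first order, and show that the new procedures attain all of them (Theorem 3).

In particular, the Bonferroni correction is exponentially conservative for normal statistics against every developer.

## 2 Problem Setup

A node is a history $a\in\{0,1\}^{t}$ with $0\le t\le T-1$, where 1 denotes approval. We write $|a|=t$ for its length, $a0$ and $a1$ for its extensions, and $\emptyset$ for the root. The modification submitted after history $a$ has test statistic and null hypothesis
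$$Z_a=\mu_a+\xi_a,\qquad H_a:\ \mu_a\le 0 .$$
The errors $\xi_a$ are jointly normal with mean zero and variance one. Thus $\xi_a=\langle v_a,X\rangle$ for unit vectors $v_a$ and $X\sim N(0,I_d)$.

A *developer* is any choice of $d$, $(\mu_a)$ and $(v_a)$. Randomized developers are covered by conditioning on their randomness. Appendix B relates this model to IID test data.

A *threshold rule* $c=(c_a)$, with $c_a\in[0,\infty]$, approves at node $a$ if $Z_a>c_a$. Let $a(t)$ be the realized history after $t$ tests. Let $\mathrm{FWER}(c)$ be the supremum, over developers, of the probability of approving at some true null. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $N,N_1,N_2,\dots$ are independent standard normals, independent of $X$. Proofs are in Appendix A.

### 2.1 Bonferroni-based SRGPs are optimal for arbitrary p-values

First set normality aside. Suppose node $a$ approves when its p-value is at most $\alpha_a<1$, and assume only that null p-values are valid. Put $V_a=0$ for $|a|=T$, and
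$$V_a=V_{a0}+\max(\alpha_a,V_{a1}).$$

**Proposition 1.** *The worst-case FWER over all joint laws of valid p-values is $\min(1,V_\emptyset)$. If $V_\emptyset\le\alpha$, some level-$\alpha$ Bonferroni-based SRGP tests every node $a$ at level at least $\alpha_a$.*

The best constant level is therefore $\alpha/2^{T-1}$. Any improvement must use the form of the statistics.

### 2.2 The worst-case developer

Given finite thresholds, the *boosting developer* first submits $t$ independent probes, each placed exactly at its threshold: $v_a=e_{|a|+1}$ and $\mu_a=c_a$. The reports reveal the signs of $X_1,\dots,X_t$. It then submits a true null with $\mu_a=0$ and $v_a=t^{-1/2}\sum_i(2a_i-1)e_i$. The resulting statistic is distributed as
$$S_t=t^{-1/2}\textstyle\sum_{i\le t}|N_i| .$$

A developer could instead revisit directions, use unbalanced probes, or adapt at every step. The next theorem shows that none of this increases an exponential moment. It also covers noisy comparisons, in which test $t$ approves if $Z_a+\sigma N_t>c_a$.

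**Theorem 1.** *Let $\sigma\ge0$ and $\kappa=(1+\sigma^2)^{-1/2}$. For every developer, every threshold rule, $1\le t<T$ and $\lambda\ge0$,*
$$\mathbb E\,e^{\lambda\xi_{a(t)}}\le e^{\lambda^2/2}\bigl\{2\Phi(\kappa\lambda/\sqrt t)\bigr\}^t. \tag{1}$$
*In particular, $\mathbb E\,\xi_{a(t)}\le\kappa\sqrt{2t/\pi}$. The boosting developer attains equality in both bounds.*

When $\sigma=0$, the right side of (1) is $\mathbb Ee^{\lambda S_t}$. We take $\sigma=0$ from now on unless stated otherwise.

### 2.3 Recycling with weights that sum to more than one

A Bonferroni-based SRGP splits its remaining budget between the two possible reports, in fractions that sum to at most one. We relax this constraint. For $\varepsilon>0$, let
$$\Lambda_\varepsilon(z)=\sup_{u\in\mathbb R}\Phi(z+u)\,e^{-\varepsilon u^2/2},$$
with limits $\Lambda_\varepsilon(-\infty)=0$ and $\Lambda_\varepsilon(\infty)=1$. Call a nonnegative pair $(g_0,g_1)$ *feasible* if
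$$g_0\Lambda_\varepsilon(-z)+g_1\Lambda_\varepsilon(z)\le1\quad\text{for all }z. \tag{2}$$

> **Algorithm 1.** Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Start at $a=\emptyset$ with $w_\emptyset=1$. At each test:
>
> 1. Choose a feasible pair $(g_{a0},g_{a1})$, which may depend on $a$.
> 2. Set $w_{a0}=w_ag_{a0}$ and $w_{a1}=w_ag_{a1}$.
> 3. Approve if $Z_a>\sqrt{2(1+\varepsilon)\log\{1/(\alpha w_{a1})\}}$.
> 4. Append the report to $a$.

The algorithm uses no correlations and no counterfactual hypotheses. Every pair with $g_0+g_1\le1$ is feasible. With such pairs, letting $\varepsilon\to0$ recovers Bonferroni recycling, with $e^{-c^2/2}$ in place of the normal tail. But Lemma 2 shows that $g_0=g_1=1/\{2\Lambda_\varepsilon(0)\}$ is also feasible. At $\varepsilon=1$, this lets *both* branches keep more than 81% of the weight.

**Theorem 2.** *Algorithm 1 has FWER at most $\alpha$. So does every threshold rule whose thresholds are at least as large.*

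Equal weights lead to the critical value
$$c_T(\alpha)=\inf_{\lambda>0}\left\{\frac\lambda2+\frac{T\log\{2\Phi(\lambda/\sqrt T)\}+\log(1/\alpha)}{\lambda}\right\}. \tag{3}$$

**Corollary 1.** *Let $T\ge2$. A constant threshold $c\ge 0$ satisfies*
$$\Pr(S_{T-1}>c)\le \mathrm{FWER}(c)\le\inf_{\lambda>0}e^{-\lambda c}\,\mathbb Ee^{\lambda S_T}. \tag{4}$$
*Hence $c_T(\alpha)$ controls the FWER at level $\alpha$, and $c_T(\alpha)\le\sqrt{2T/\pi}+\sqrt{2\log(1/\alpha)}$. For fixed $\alpha$, as $T\to\infty$,*
$$c_T(\alpha)\le\sqrt{2T/\pi}+\sqrt{2(1-2/\pi)\log(1/\alpha)}+o(1),$$
*whereas every level-$\alpha$ threshold rule has*
$$\max_ac_a\ge\sqrt{2T/\pi}+\sqrt{1-2/\pi}\;\Phi^{-1}(1-\alpha)-o(1).$$

At $\alpha=0.1$, the last two bounds differ by about $0.52$ in the limit. The lower bound persists if thresholds may depend on the correlations. It therefore also applies to the correlation-adjusted SRGPs of Feng et al.

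The effective number of hypotheses is $\alpha/\{1-\Phi(c_T(\alpha))\}=e^{T/\pi+O(\sqrt T)}$. For $c=x\sqrt T$ with $x>\sqrt{2/\pi}$, Cramér's theorem shows that the two sides of (4) decay at the same exponential rate. The Bonferroni threshold lies in this range.

### 2.4 Which history-dependent thresholds are valid?

A tester who expects mostly approvals will want lower thresholds on those histories. To describe all possible trade-offs, define
$$G(p)=\frac{\varphi(\Phi^{-1}(p))^2}{p(1-p)},\qquad M(x,y)=\max_{0\le p\le1}\{G(p)+(1-p)x+py\},$$
with $G(0)=G(1)=0$. Here $G(p)$ is the variance of a standard normal explained by a comparison that succeeds with probability $p$. For a rule with finite thresholds, set
$$D_a=-c_a^2\quad(|a|=T-1),\qquad D_a=\max\{-c_a^2,\ M(D_{a0},D_{a1})\}\quad(|a|<T-1).$$
Write $D=D_\emptyset$. This is the value of a game in which the developer collects explained variance by probing, and pays $c_a^2$ on stopping at $a$.

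**Theorem 3.** *Let $c$ be any rule with finite thresholds.*

*(i) If $D>0$, then $\mathrm{FWER}(c)\ge D^2/(D^2+22T)$.*

*(ii) For every $\alpha\in(0,1)$, some instance of Algorithm 1 has thresholds $\tilde c$ with*
$$\tilde c_a^{\,2}\le\Bigl(1+\tfrac1{2\sqrt T}\Bigr)\Bigl[c_a^2+D+\{6+4\log(1/\alpha)\}\sqrt T\Bigr]\quad\text{for all }a.$$

*Consequently, if $\mathrm{FWER}(c)\le\alpha\le1/2$, some level-$\alpha$ instance satisfies, at every node,*
$$\tilde c_a^{\,2}\le\Bigl(1+\tfrac1{2\sqrt T}\Bigr)\Bigl[c_a^2+\{11+4\log(1/\alpha)\}\sqrt T\Bigr].$$

So Algorithm 1 matches any valid thresholds of order $\sqrt T$ to within $O(1)$. For rules with $\max_a c_a=O(\sqrt T)$, the FWER tends to one if $D/\sqrt T\to\infty$, and to zero if $D/\sqrt T\to-\infty$.

### 2.5 Prespecified updates and noisy comparisons

Feng et al. also let the developer prespecify hypothetical updates whose results are never reported. That device combines with ours. Let the errors $\xi^{\rm pres}_1,\dots,\xi^{\rm pres}_T$ of these updates be standard normal and jointly normal with $(\xi_a)$. Suppose that $\rho_a=\mathrm{corr}(\xi_a,\xi^{\rm pres}_{|a|+1})\ge0$ is known when node $a$ is tested.

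**Corollary 2.** *Each of the following controls the FWER at level $\alpha$:*

*(i) the thresholds $c_a=\rho_a\Phi^{-1}(1-\alpha/(2T))+\sqrt{1-\rho_a^2}\;c_T(\alpha/2)$;*

*(ii) noisy comparisons with the constant threshold $\kappa\sqrt{2T/\pi}+\kappa^{-1}\sqrt{2\log(T/\alpha)}$.*

When $T\ge\pi\log(T/\alpha)$, optimizing the noise in (ii) gives $2\{4T\log(T/\alpha)/\pi\}^{1/4}$. Randomization thus improves the order for large $T$, as is known from differential privacy. The optimality claims of Corollary 1 and Theorem 3 concern non-randomized rules, such as SRGPs.

## 3 Numerical comparisons

The table evaluates the formulas above at $\alpha=0.1$. The lower bound is the $0.9$ quantile of $S_{T-1}$, computed by normal approximation. The last column is the squared ratio of $c_T(\alpha)$ to the SRGP critical value. It equals the ratio of sample sizes needed for 50% power against a fixed improvement.

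| $T$ | Best constant Bonferroni-based SRGP | $c_T(\alpha)$ | Lower bound | Sample size ratio |
|---|---|---|---|---|
| 15 | 4.37 | 4.50 | 3.8 | 1.06 |
| 50 | 8.15 | 7.00 | 6.4 | 0.74 |
| 100 | 11.62 | 9.32 | 8.7 | 0.64 |
| 200 | 16.52 | 12.61 | 12.0 | 0.58 |
| $\to\infty$ | $1.177\sqrt T$ | $0.798\sqrt T$ | $0.798\sqrt T$ | 0.46 |

At $T=15$, the loss from the exponential tail bound outweighs the gain. Neither critical value depends on the data, so the tester can use the smaller one. At $T=200$, the optimized randomized threshold of Corollary 2(ii) is 13.27, still above $c_T(\alpha)$.

Unequal weights benefit as well. Suppose $c_a^2$ grows by $x$ after each denial and by $y$ after each approval. Then
$$D=-c_\emptyset^2+(T-1)\max\{0,M(-x,-y)\}.$$
The rule is thus valid to first order exactly when the line $(1-p)x+py$ lies above $G$. The edge weights in the experiments of Feng et al. keep a fraction $0.2$ per denial and $0.8$ per approval. Under Bonferroni recycling, this corresponds to $(x,y)\approx(3.22,\,0.45)$. Since $G$ is concave (Lemma 4), its tangent at $p=0.8$ shows that $(1.38,\,0.27)$ suffices.

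## 4 Related Work

Counting the possible transcripts goes back to Blum and Hardt (2015) and Dwork et al. (2015b). Feng et al. (2022) combine this count with the graphical procedures of Bretz et al. (2009). Sun et al. (2026) allocate error over the promotion histories of self-improving agents. They use exact tests, and report that comparable threshold growth is necessary for a class of rules. Mania et al. (2019) and Zrnic and Hardt (2019) reduce the penalty by restricting the developer. We restrict only the distribution of the statistics.

The closest results in the normal model are those of Russo and Zou (2016) and Wang et al. (2016). The information bound of Russo and Zou limits the bias after $t$ binary reports to $\sqrt{2t\log2}$. For noisy real-valued reports, both papers bound it by about $\sqrt t/\sigma$ when $\sigma$ is large. For threshold reports, Theorem 1 replaces these by the exact value $\sqrt{2t/\{\pi(1+\sigma^2)\}}$, and also controls the tails. Bassily et al. (2016) prove distribution-free guarantees of order $T^{1/4}$ standard errors, up to logarithms, for noise addition.

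The boosting attack is due to Dwork et al. (2015a) and Blum and Hardt (2015). Wang et al. use its normal version and show that it is least favorable up to a constant factor in their setting. We show that it is exactly extremal for threshold reports.

The function $G$ and its maximum $2/\pi$ are classical in one-bit estimation. Kipnis and Duchi (2022) prove the corresponding efficiency bound when each adaptive bit concerns a fresh observation. Here all bits concern the same data. Our potential is a penalized form of the maximum-likelihood sum of Shtarkov (1987), a relative of the maximal leakage used by Esposito et al. (2021). To track it through a test, we use a privacy inequality of Gopi et al. (2022).

## 5 Conclusion

For normal statistics, the cost of test data reuse is set by how much of the noise a developer can learn from threshold comparisons. This replaces $\log 2$ per report by $1/\pi$, and leads to recycling procedures that are optimal to first order among threshold rules.

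Two questions remain open. We have not determined the exact additive constant in Corollary 1. Also, for non-normal data our guarantee is asymptotic in the sample size with $T$ fixed, and we do not know how fast $T$ may grow with it.

## A Proofs

We use three published results.

**(F1)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

**(F2)** (Gopi et al., 2022, Theorem 4.1 of the arXiv version.) Let $P\propto e^{-F}$ and $Q\propto e^{-\tilde F}$ be distributions on a convex set. Suppose $F$ and $\tilde F$ are 1-strongly convex and $F-\tilde F$ is $\ell$-Lipschitz. Then $Q(B)\le\Phi(\Phi^{-1}(P(B))+\ell)$ for every event $B$.

**(F3)** (Carlen et al., 2013, Theorem 1.1 with $p=\infty$.) If $P\propto e^{-F}$ on $\mathbb R^d$, with $F\in C^2$ and $\nabla^2F\succeq I$, then $|\mathrm{Cov}_P(f,k)|\le\mathbb E_P|\nabla f|\cdot\sup|\nabla k|$ for smooth square-integrable $f,k$.

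Let $h=\varphi/\Phi$ and $r(z)=z+h(z)$. The truncated normal identities give
$$r(z)=\mathbb E[z-N\mid N<z]>0,\qquad h'=-hr<0,\qquad r'(z)=\mathrm{Var}(N\mid N<z)\in(0,1). \tag{5}$$
In particular, $\log\Phi$ is concave, and $\log\{2\Phi(u)\}\le u\sqrt{2/\pi}$.

Fix a developer, a rule, $\sigma\ge0$ and $\varepsilon>0$. For $|a|\le T$, let $L_a(x)=\Pr(a(|a|)=a\mid X=x)$. If $\sigma=0$, this is the indicator of an intersection of halfspaces $K_a$. If $\sigma>0$, it is a product of terms $\Phi(\text{affine function of }x)$. In both cases it is log-concave. With $\gamma_v=N(v,I_d)$, define the potential
$$\Psi_a=\sup_{v\in\mathbb R^d}\ e^{-\varepsilon|v|^2/2}\int L_a\,d\gamma_v,\qquad\text{so that }\Psi_\emptyset=1 .$$

**Lemma 1.** *For each node $a$ there is $z\in[-\infty,\infty]$ such that*
$$\Psi_{a1}\le\Lambda_{\varepsilon/\kappa^2}(z)\,\Psi_a,\qquad \Psi_{a0}\le\Lambda_{\varepsilon/\kappa^2}(-z)\,\Psi_a .$$

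*Proof.* If either child has probability zero, take $z=\pm\infty$. Otherwise, let $I(v)=\int L_a\,d\gamma_v\in(0,1]$. By (F1), $\log I(v)-\varepsilon|v|^2/2$ is $\varepsilon$-strongly concave. It therefore has a maximizer $v^*$, and
$$I(v)e^{-\varepsilon|v|^2/2}\le\Psi_a\,e^{-\varepsilon|v-v^*|^2/2}\quad\text{for all }v. \tag{6}$$

Let $\pi_v$ be the probability measure proportional to $L_a\gamma_v$. Let $f(v)=\int L_{a1}\,d\gamma_v/I(v)\in(0,1)$, which is the probability of approval at $a$ when $X\sim\pi_v$. We claim that $\Phi^{-1}\circ f$ is $\kappa$-Lipschitz.

For $\sigma=0$, this is (F2) on $K_a$, since $|x-v|^2/2-|x-v'|^2/2$ is $|v-v'|$-Lipschitz in $x$.

For $\sigma>0$, put $Y=(\langle v_a,X\rangle+\mu_a-c_a)/\sigma$ and $J=\mathbb E_{\pi_v}\varphi(Y)$. Then $\nabla f(v)=\mathrm{Cov}_{\pi_v}(X,\Phi(Y))$, so (F3) with linear $k$ gives $|\nabla f|\le J/\sigma$. Next apply (F2) in $\mathbb R^{d+1}$ to the laws $\pi_v\otimes N(s,1)$ of a pair $(X,W)$, and to the event $\{Y+W>0\}$. It shows that $(v,s)\mapsto\Phi^{-1}(\mathbb E_{\pi_v}\Phi(Y+s))$ is 1-Lipschitz. Differentiating at $s=0$ gives
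$$\varphi(\Phi^{-1}(f))^2\ge|\nabla f|^2+J^2\ge(1+\sigma^2)|\nabla f|^2,$$
which proves the claim.

Take $z=\Phi^{-1}(f(v^*))$. The claim gives
$$f(v)\le\Phi(z+\kappa|v-v^*|),\qquad 1-f(v)\le\Phi(-z+\kappa|v-v^*|).$$
Multiply each inequality by (6), substitute $u=\kappa|v-v^*|$, and take the supremum over $v$. ∎

**Lemma 2.** *For all $\varepsilon>0$ and $z$, we have $\Lambda_\varepsilon(z)+\Lambda_\varepsilon(-z)\le2\Lambda_\varepsilon(0)$. If $\varepsilon=h(u)/u$ with $u>0$, then $\Lambda_\varepsilon(0)=\Phi(u)e^{-\varepsilon u^2/2}$.*

*Proof.* Write $\Lambda_\varepsilon(z)=\max_y\Phi(y)e^{-\varepsilon(y-z)^2/2}$. By strict log-concavity, the maximizer $y(z)$ is the unique solution of $y-h(y)/\varepsilon=z$. This proves the second claim.

By (5), $y(z)$ is smooth and increasing. Differentiating at the maximizer gives
$$\Lambda_\varepsilon'(z)=(2\pi)^{-1/2}\exp\{-E(y(z))/2\},\qquad E(y)=y^2+h(y)^2/\varepsilon .$$
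For $z>0$, let $y_\pm=y(\pm z)$. Adding their defining equations gives $y_++y_-=\{h(y_+)+h(y_-)\}/\varepsilon>0$. Hence
$$E(y_+)-E(y_-)=(y_++y_-)\{r(y_+)-r(y_-)\}>0 .$$
So $\Lambda_\varepsilon'(z)<\Lambda_\varepsilon'(-z)$, and $\Lambda_\varepsilon(z)+\Lambda_\varepsilon(-z)$ decreases on $z>0$. ∎

**Lemma 3.** *Let $\sigma=0$. For every history $b$, unit vector $e$ and $c\ge0$,*
$$\Pr(X\in K_b,\ \langle e,X\rangle>c)\le\Psi_b\exp\{-c^2/(2(1+\varepsilon))\}.$$

*Proof.* Let $\lambda=c/(1+\varepsilon)$. On the stated event, $d\gamma_{\lambda e}/d\gamma_0\ge e^{\lambda c-\lambda^2/2}$. Take $v=\lambda e$ in the definition of $\Psi_b$, and note that $\lambda c-(1+\varepsilon)\lambda^2/2=c^2/(2(1+\varepsilon))$. ∎

**Lemma 4.** *The function $G$ is concave and satisfies $G(p)^2\le6\min(p,1-p)$. If $\eta=1/(2\varepsilon)\le1/4$, then for all real $x,y,z$,*
$$e^{\eta x}\Lambda_\varepsilon(-z)+e^{\eta y}\Lambda_\varepsilon(z)\le\exp\{\eta M(x,y)+12\eta^2\}. \tag{7}$$

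*Proof.* Put $p=\Phi(z)$. Differentiation gives $G'(p)=r(-z)^2-r(z)^2$, which is decreasing by (5). For $p\le1/2$, Hölder's inequality gives
$$\varphi(z)=\mathbb E[N;N>-z]\le(3/2)^{1/4}p^{3/4}.$$
Hence $G(p)^2\le6p$. The case $p\ge1/2$ is symmetric.

For (7), let $B=\mathbb 1\{N>-z\}$ and $m=\mathbb E[N\mid B]$. Then $m=h(z)$ with probability $p$, and $m=-h(-z)$ otherwise, so $\mathbb Em^2=G(p)$. Since $\Phi(z+u)\le pe^{h(z)u}$, we have $\Lambda_\varepsilon(z)\le pe^{\eta h(z)^2}$, and likewise at $-z$.

Set $W=M(x,y)-y$ if $B=1$, and $W=M(x,y)-x$ if $B=0$. The left side of (7) is then at most
$$e^{\eta M(x,y)}\,\mathbb Ee^{\eta(m^2-W)} .$$
The definition of $M$ gives $W\ge0$ and $\mathbb EW\ge G(p)$. Scaling $W$ down only increases the expectation above, so we may assume $\mathbb EW=G(p)$. Then
$$\mathbb EW^2\le G(p)\max W\le G(p)^2/\min(p,1-p)\le6 .$$
By Taylor's theorem,
$$e^{\eta(m^2-W)}\le1+\eta(m^2-W)+\tfrac{\eta^2}2\bigl(W^2+m^4e^{\eta m^2}\bigr).$$
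By Jensen's inequality, $\mathbb Em^4e^{\eta m^2}\le\mathbb EN^4e^{\eta N^2}=3(1-2\eta)^{-5/2}\le17$. Thus $\mathbb Ee^{\eta(m^2-W)}\le1+12\eta^2$. ∎

**Proof of Proposition 1.** Call a true null *exposed* if the path to it contains no approval at a true null. The first false approval occurs at an exposed node. By backward induction, the largest possible sum of $\alpha_b$ over exposed nodes is $V_\emptyset$: a true $H_a$ contributes at most $\alpha_a+V_{a0}$, a false one at most $V_{a0}+V_{a1}$, and both values are attainable. A union bound gives the upper bound.

For attainment, take a maximizing configuration. Lay arcs of lengths $\alpha_b$, one per exposed node, end to end on $\mathbb R/\mathbb Z$, and draw $U$ uniformly. Define the p-values as follows.

- At an exposed node, use $U$ minus the start of its arc, modulo one.
- At any other true null, use 1.
- At a false null $a$, use 0 if the first arc containing $U$ belongs to a node with prefix $a1$. Otherwise use 1.

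If $U$ lies in some arc, the path either makes an earlier false approval or reaches the node of the first such arc and makes one there. This has probability $\min(1,V_\emptyset)$.

Finally, put $\beta_a=\max(\alpha_a,V_{a1})$. Give each node $0^k$ initial weight $\beta_{0^k}/\alpha$. Give the edge from $a$ to $a10^k$ weight $\beta_{a10^k}/\beta_a$, with $0/0=0$. The initial weights sum to $V_\emptyset/\alpha\le1$, and the edges leaving $a$ sum to $V_{a1}/\beta_a\le1$. This SRGP tests node $a$ at level $\beta_a\ge\alpha_a$. ∎

**Proof of Theorem 1.** Let $\lambda>0$, $u=\kappa\lambda/\sqrt t$ and $\varepsilon=\kappa^2h(u)/u$. Lemmas 1 and 2 give
$$\sum_{|a|=t}\Psi_a\le\{2\Lambda_{\varepsilon/\kappa^2}(0)\}^t=\{2\Phi(u)\}^te^{-\varepsilon\lambda^2/2}.$$
By a change of measure,
$$\mathbb Ee^{\lambda\xi_{a(t)}}=e^{\lambda^2/2}\sum_{|a|=t}\int L_a\,d\gamma_{\lambda v_a}\le e^{(1+\varepsilon)\lambda^2/2}\sum_{|a|=t}\Psi_a .$$
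Together these prove (1). Differentiating at $\lambda=0$ gives the bound on the mean.

For the boosting developer, $\xi_{a(t)}=t^{-1/2}\sum_{i\le t} X_i\,\mathrm{sign}(X_i+\sigma N_i)$. The summands are independent, each with moment generating function $s\mapsto2e^{s^2/2}\Phi(\kappa s)$. So equality holds. ∎

**Proof of Theorem 2.** Define $\Psi$ using the thresholds actually applied. By Lemma 1 and (2),
$$w_{a0}\Psi_{a0}+w_{a1}\Psi_{a1}\le w_a\Psi_a .$$
Let $\mathcal E$ be the set of exposed true nulls. None of the histories $a1$ with $a\in\mathcal E$ is a prefix of another. Induction over the tree therefore gives
$$\sum_{a\in\mathcal E}w_{a1}\Psi_{a1}\le w_\emptyset\Psi_\emptyset=1. \tag{8}$$

A false approval occurs exactly when $X\in K_{a1}$ for some $a\in\mathcal E$. On that set $\langle v_a,X\rangle>c_a$, because $\mu_a\le0$. Since $c_a^2\ge2(1+\varepsilon)\log\{1/(\alpha w_{a1})\}$, Lemma 3 gives $\Pr(X\in K_{a1})\le\alpha w_{a1}\Psi_{a1}$. Sum over $\mathcal E$ and apply (8). ∎

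**Proof of Corollary 1.** Given $\lambda>0$, put $u=\lambda/\sqrt T$, $\varepsilon=h(u)/u$ and $R=2\Lambda_\varepsilon(0)\ge1$. By Lemma 2, the pair $(1/R,1/R)$ is feasible. Inequality (8) does not depend on the choice of thresholds, so $\sum_{a\in\mathcal E}\Psi_{a1}\le R^T$ for every rule. For any unit vectors $e_a$, Lemma 3 now gives
$$\sum_{a\in\mathcal E}\Pr(X\in K_{a1},\langle e_a,X\rangle>c)\le R^Te^{-c^2/(2(1+\varepsilon))}\le\{2\Phi(u)\}^Te^{\lambda^2/2-\lambda c}. \tag{9}$$
The last step uses Lemma 2 and $c^2/(2(1+\varepsilon))\ge\lambda c-(1+\varepsilon)\lambda^2/2$. Taking $e_a=v_a$ proves the upper bound in (4). The infimum in (3) is attained, and at its minimizer the right side of (9) equals $\alpha$ for $c=c_T(\alpha)$.

The first bound on $c_T(\alpha)$ follows from $\log\{2\Phi(u)\}\le u\sqrt{2/\pi}$. For the second, use
$$\log\{2\Phi(u)\}=u\sqrt{2/\pi}-u^2/\pi+O(u^3),\qquad \lambda^2=\frac{2\log(1/\alpha)}{1-2/\pi}.$$

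The boosting developer with $T-1$ probes gives $\mathrm{FWER}(c)\ge\Pr(S_{T-1}>\max_ac_a)$. Since $|N|$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$, the central limit theorem gives the last claim. The directions $v_a$ are fixed before the means $\mu_a$ are chosen, so the argument also covers thresholds that depend on correlations. ∎

**Proof of Theorem 3.** (i) Consider the following developer. At node $a$, it stops probing if $D_a=-c_a^2$. Otherwise it takes a maximizer $p$ in $M(D_{a0},D_{a1})$. This maximizer is interior, because $G'(p)=r(-z)^2-r(z)^2$ tends to $+\infty$ at 0 and to $-\infty$ at 1. It submits $v_a=e_{|a|+1}$ with $\mu_a=c_a+\Phi^{-1}(p)$, which is approved with conditional probability $p$.

Let $\tau\le T-1$ be the number of probes. Since $D>0$, we have $\tau\ge1$. For $i\le\tau$, let $m_i$ be the conditional mean of $X_i$ given the first $i$ reports. Define
$$Y_k=\sum_{i\le k}(2m_iX_i-m_i^2)+D_{a(k)} .$$
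Given $X_1,\dots,X_{i-1}$, the $i$th summand has mean $G(p)$. So $Y_{k\wedge\tau}$ is a martingale that starts at $D$.

We bound the conditional variance of an increment. Comparing the maximizer $p$ with the choices 0 and 1 gives
$$p(D_{a0}-D_{a1})\le G(p),\qquad(1-p)(D_{a1}-D_{a0})\le G(p).$$
By Lemma 4, $p(1-p)(D_{a1}-D_{a0})^2\le6$. Up to a predictable term, the increment is the sum of $2m_i(X_i-m_i)$ and $m_i^2+D_{a(i)}$, and these are uncorrelated. The first has variance at most $4\mathbb Em_i^2\le4$, by (5). The second has variance at most $2\mathbb Em_i^4+12\le18$. Hence $\mathrm{Var}(Y_\tau)\le22T$, and Cantelli's inequality gives
$$\Pr(Y_\tau>0)\ge D^2/(D^2+22T).$$

At the stopping node $a$, the developer submits $\mu_a=0$ and $v_a=m/|m|$, where $m=\sum_{i\le\tau}m_ie_i\neq0$. Then $Y_\tau=2|m|Z_a-|m|^2-c_a^2$. If $Y_\tau>0$, then
$$Z_a>\frac{|m|^2+c_a^2}{2|m|}\ge c_a,$$
which is a false approval.

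(ii) Take $\varepsilon=2\sqrt T$, so that $\eta=1/(4\sqrt T)$, and put $\delta=12\eta^2+3\eta/(2\sqrt T)$. For $|a|<T-1$, let $y_a=\max\{D_{a1},-c_a^2-\sqrt T\}$. We claim that
$$M(D_{a0},y_a)\le D_a+3/(2\sqrt T).$$
This is immediate if $y_a=D_{a1}$. Otherwise it follows from $G(p)\le\sqrt{6p}\le p\sqrt T+3/(2\sqrt T)$ and $\max(D_{a0},-c_a^2)\le D_a$.

By the claim and (7), the following pair is feasible:
$$g_{a0}=e^{\eta(D_{a0}-D_a)-\delta},\qquad g_{a1}=e^{\eta(y_a-D_a)-\delta}.$$
For $|a|=T-1$, use the feasible pair $(0,1)$. Since $y_a\ge D_{a1}$, telescoping gives $w_a\ge\exp\{\eta(D_a-D)-|a|\delta\}$ at every node. Therefore
$$w_{a1}\ge\exp\{-\eta(c_a^2+\sqrt T+D)-T\delta\}.$$
Substitute this into the threshold of Algorithm 1. The bound follows from
$$2(1+\varepsilon)\eta=1+\tfrac1{2\sqrt T},\qquad T\delta/\eta=4.5\sqrt T,\qquad 1/\eta=4\sqrt T .$$

Finally, if $\mathrm{FWER}(c)\le1/2$, then (i) gives $D\le\sqrt{22T}<5\sqrt T$. Inserting this into (ii) proves the last statement. ∎

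**Proof of Corollary 2.** (i) Enlarge $X$ to represent the prespecified errors, and write
$$\xi_a=\rho_a\xi^{\rm pres}_{|a|+1}+\sqrt{1-\rho_a^2}\,\langle e_a,X\rangle$$
with $e_a$ a unit vector. Except with probability $\alpha/2$, all prespecified errors are at most $\Phi^{-1}(1-\alpha/(2T))$. On that event, a first false approval at $a$ requires $X\in K_{a1}$ and $\langle e_a,X\rangle>c_T(\alpha/2)$. By (9), these events have total probability at most $\alpha/2$.

(ii) A false approval at test $t+1$ requires $\xi_{a(t)}+\sigma N_{t+1}$ to exceed the threshold. By (1), or directly if $t=0$, this variable has moment generating function at most
$$\exp\{\lambda\kappa\sqrt{2T/\pi}+\lambda^2/(2\kappa^2)\},\qquad\lambda\ge0 .$$
Chernoff's bound gives probability at most $\alpha/T$ for each test. ∎

## B Hypothesis test details

**Asymptotic validity.** Fix $T$, and consider a test set of size $n$. Suppose the studentized statistics have the form $(\mu_{a,n}+\xi_{a,n})/\hat s_{a,n}$, where:

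- the $\mu_{a,n}$ are deterministic, and nonpositive at true nulls;
- $(\xi_{a,n})_a$ converges in distribution to a centered normal vector with unit variances;
- $\hat s_{a,n}\to1$ in probability.

This holds for asymptotically linear estimators with positive, consistently estimated variances, such as the AUC differences used by Feng et al.

Under these conditions, Algorithm 1 and the constant rule $c_T(\alpha)$ have limiting FWER at most $\alpha$. To see this, pass to a subsequence along which the set of true nulls is constant and $\mu_{a,n}\to\mu_a\in[-\infty,\infty]$ for every $a$. Each limiting $\xi_a$ has a continuous law, so the finitely many approval indicators converge jointly in distribution. The proofs of Theorem 2 and (9) apply to the limit, since an infinite mean only makes one child empty.

**Realizability.** Every developer in Section 2 is a limit of actual models. Let $W_0,\dots,W_d$ and $N$ be independent standard normals, and let the outcome be $Y=W_0+N$. Under squared loss, compare the zero predictor with
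$$f_a(W)=n^{-1}\bigl\{\langle v_a,W_{1:d}\rangle+\mu_a\sqrt{2/n}\,W_0\bigr\}.$$
The improvement in loss is $2Yf_a-f_a^2$, and the quadratic term is negligible after studentization. The variables $YW_1,\dots,YW_d$ are centered and uncorrelated with variance 2, and $\mathbb E[YW_0]=1$. The studentized improvements therefore converge jointly to $(\mu_a+\langle v_a,X\rangle)_a$. So the lower bounds already hold, in the limit, for modifications of a linear regression model.
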